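# Minimax Data Fusion for Multi-task Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ convex stochastic programs in dimension $d$, each with $n$ samples. All but an $\varepsilon$ fraction have solutions within $\delta$ of a common point, and the other datasets are arbitrary. Lam, Wang, Wu and Zhang (2022) analyzed this problem for non-smooth losses whose expectations are smooth. We remove every smoothness requirement and sharpen their bound. Assuming only sub-Gaussian increments and local quadratic growth, we obtain the error
$$\sqrt{\frac d{mn}}+\min\{\sqrt{\delta\lambda},\lambda\}+\frac{\varepsilon}{\sqrt n},\qquad \lambda\asymp\sqrt{\frac{d+\log m}{n}},$$
without knowing $\varepsilon$ or $\delta$. A new lower bound shows that this rate, including the square root of $\delta$, is optimal up to constants when $d\ge2$ and $\log m\lesssim d$. If the expected losses are smooth, the same estimator has $\delta$ in place of $\sqrt{\delta\lambda}$ and is optimal for all $m$ and $d$.

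## 1 INTRODUCTION

A firm that sets inventory for many stores has a short sales record at each one. Combining records helps if the stores are alike, but some stores are unusual and some records are wrong. The costs involved are piecewise linear. When demand comes in whole units and the features are categorical, the expected costs are piecewise linear too, so averaging does not restore smoothness.

Lam et al. (2022) fuse the empirical losses $f_1,\dots,f_m$ by solving
$$\min_{\theta_1,\dots,\theta_m,\beta}\ \sum_{j=1}^m\big[f_j(\theta_j)+\lambda\|\theta_j-\beta\|\big].\tag{1}$$
Their main theorem bounds the error of every related task by a multiple of
$$\sqrt{\frac{d\log(mn)}{mn}}+\min\{\delta,\lambda\}+\varepsilon\lambda,\qquad \lambda\asymp\sqrt{\frac{d\log n+\log m}{n}}.$$
It requires population risks with Lipschitz Hessians and a condition on the variability of the subgradients. We improve it in three steps.

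1. We analyze (1) without either requirement and at any confidence level. Their theorem follows as a special case (Theorem 2).
2. We refine the center $\beta$ so that contamination costs $\varepsilon/\sqrt n$ instead of $\varepsilon\lambda$, with no dimensional or logarithmic factor (Theorem 3).
3. We show that without smoothness no estimator can keep the linear dependence on $\delta$ (Theorem 4).

The refinement in the second step takes time exponential in $d$. Its role is to determine the statistical limit.

### 1.1 Related Work

Program (1) and its analysis by infimal convolution are due to Duan and Wang (2023), who treat smooth losses. The closest recent work is by Tian, Li and Avella Medina (2026). They prove that (1) and many related penalties suffer contamination error $\varepsilon\sqrt{d/n}$. They also give an efficient filtering method that attains $\varepsilon/\sqrt n$ up to logarithms over a broad regime, assuming smoothness and local strong convexity. Theorem 3 needs no smoothness and loses no logarithm in that term, but it does not share their computational efficiency. Kim (2026) relaxes the complementary requirement, a lower bound on curvature, for linear regression.

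Excess-risk upper bounds of the form $\delta/\sqrt n$ appear for quadratic regularization in Denevi et al. (2019) and Chen et al. (2023), without contamination. In the smooth setting of the latter paper the minimax dependence is $\delta^2$. Theorem 4 shows that the slower form is unavoidable for the squared estimation error once smoothness is dropped, even under strong convexity.

Lam et al. rely on uniform convergence of subgradients. That approach was developed further by Ruan (2024), and it can fail for general convex losses (Tian and Royset, 2025). We compare function values instead.

Our selection rule is a tournament in the tradition of Le Cam and Birgé, in the form used by Lugosi and Mendelson (2019). Bounded scores of block averages were studied by Minsker and Strawn (2019) and Minsker and Mathieu (2019), whose bounds contain a normal-approximation bias. We cancel that bias with the leave-one-out device familiar from Stein's method. The lower bound uses moment-matched priors (Lepski et al., 1999; Cai and Low, 2011), which we obtain from Radon's partition argument.

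### 1.2 Notation

The symbols $c,C,c_0,C_1,\dots$ are positive universal constants, and unnumbered ones may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $[m]=\{1,\dots,m\}$. Let $\|X\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\}$. The oscillation of a function on a set is its supremum minus its infimum there.

## 2 PROBLEM FORMULATION

Let $\ell(\cdot,\xi):\mathbb R^d\to\mathbb R$ be convex and bounded below for each $\xi$. Task $j$ has samples $\xi_{j1},\dots,\xi_{jn}\sim\mathcal P_j$, and all samples are independent. Its risk $F_j(\theta)=\mathbb E_{\mathcal P_j}\ell(\theta,\xi)$ is finite and has minimizer $\theta_j^*$. Some datasets may be overwritten before we see them.

Put $f_j(\theta)=\frac1n\sum_i\ell(\theta,\xi_{ji})$ and
$$\tilde f_j(\beta)=\min_\theta\{f_j(\theta)+\lambda\|\theta-\beta\|\},$$
and let $\theta_j(\beta)$ be any minimizer. The function $\tilde f_j$ is convex and $\lambda$-Lipschitz for every dataset. Solving (1) amounts to taking
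$$\hat\beta\in\operatorname{argmin}\sum_j\tilde f_j,\qquad \hat\theta_j=\theta_j(\hat\beta).$$

The refined estimator uses a confidence parameter $t\ge1$ and the constants $\sigma,\rho$ of Assumptions 1 and 2 below. Set
$$r_0=\frac\sigma\rho\sqrt{\frac{d+t}{mn}},\qquad \nu(v)=v\Big(\frac{8\sigma}{\sqrt n}+\rho v\Big),\qquad w(x)=(1+x^2)^{-1/2}.$$
Let $\Pi$ be the Euclidean projection onto $Y=\{y\in\mathbb R^n:\sum_iy_i=0,\ \|y\|\le1/4\}$. It centers a vector and then shrinks it if necessary. Define the score
$$\Psi(x,y)=\sum_{i=1}^n\Big(y_i+\frac{x-y_i}{n}\Big)w(x-y_i).$$
For $y\in Y$ this is a bounded increasing function of $x$. The argument $y$ will correct for asymmetry of the noise.

To compare two centers $a\ne b$, write $\nu=\nu(\|b-a\|)$ and let
$$u_{ji}=\frac{\ell(b,\xi_{ji})-\ell(a,\xi_{ji})}{(n-1)\nu},\qquad T(a,b)=\sum_{j=1}^m\Psi\Big(\frac{\tilde f_j(b)-\tilde f_j(a)}{\nu},\ \Pi u_j\Big).$$
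Then $T(b,a)=-T(a,b)$, and a positive value favors $a$. The candidates form the finite set
$$\mathcal N=B(\hat\beta,2\lambda/\rho)\cap\frac{\rho r_0^2}{\lambda\sqrt d}\,\mathbb Z^d.$$
Let $D(a)=\max\{\|b-a\|:b\in\mathcal N\setminus\{a\},\ T(a,b)\le0\}$, with $\max\emptyset=0$. The refined estimator is
$$\check\beta\in\operatorname*{argmin}_{a\in\mathcal N}D(a),\qquad\check\theta_j=\theta_j(\check\beta).\tag{2}$$

## 3 EXAMPLES

### 3.1 Newsvendor Problem and Quantile Regression

The check loss of $y-x^\top\theta$ has increments bounded by $|x^\top(\theta-\theta')|$. Hence Assumption 1 holds for sub-Gaussian features. If $(x,y)$ has finite support, the risk is polyhedral and the Hessian condition of Lam et al. fails. However, a polyhedral convex function with a unique minimizer exceeds its minimum by at least $g\|\theta-\theta_j^*\|$ for some $g>0$. So Assumption 2 holds for any finite $M$, with $\rho=2g/M$.

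### 3.2 Support Vector Machine

The loss $(1-yx^\top\theta)^++\frac\rho2\|\theta\|^2$ satisfies Assumptions 1 and 2 with $M=\infty$ for any sub-Gaussian features. No density is needed. Adding an $\ell_1$ penalty preserves both assumptions.

## 4 THEORETICAL ANALYSIS

**Assumption 1 (Concentration).** For all $j,\theta,\theta'$ and $\xi\sim\mathcal P_j$,
$$\|\ell(\theta,\xi)-\ell(\theta',\xi)-F_j(\theta)+F_j(\theta')\|_{\psi_2}\le\sigma\|\theta-\theta'\|.$$

**Assumption 2 (Growth).** There are $\rho>0$ and $M\in(0,\infty]$ such that $F_j(\theta)-F_j(\theta_j^*)\ge\frac\rho2\|\theta-\theta_j^*\|^2$ for all $j$ and $\theta\in B(\theta_j^*,M)$.

**Assumption 3 (Task relatedness).** There are a point $\theta^*$, a nonrandom set $S_0\subseteq[m]$ and $\delta,h\in[0,\infty]$ such that
$$\|\theta_j^*-\theta^*\|\le\delta,\qquad F_j(\theta^*)-F_j(\theta_j^*)\le h\qquad(j\in S_0).$$
After seeing all samples, an adversary chooses $S\subseteq S_0$ with $|S|\ge(1-\varepsilon)m$ and may overwrite the datasets outside $S$.

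The parameter $h$ adds no restriction, since $h=\infty$ is allowed. The sub-Gaussian subgradient condition of Lam et al. gives Assumption 1, up to a constant, by integration along segments. Their lower Hessian bound, on a ball about each $\theta_j^*$ as in their proofs, gives Assumption 2.

In Theorems 1–3 we suppose that the three assumptions hold and that
$$C_1\sigma\sqrt{\frac{d+\log m+t}{n}}\le\lambda\le\frac{\rho M}4.\tag{3}$$
Heterogeneity enters through
$$\Delta=\min\Big\{\frac\lambda\rho,\ \sqrt{\frac{\lambda\delta}\rho},\ \sqrt{\frac h\rho}\Big\}.$$

**Theorem 1 (Personalization).** With probability at least $1-e^{-t}/8$, for every task $j$ whose data were not overwritten and every $\beta\in\mathbb R^d$,
$$\|\theta_j(\beta)-\theta_j^*\|\le\min\big\{4\lambda/\rho,\ \max\{4\|\beta-\theta_j^*\|,r_0\}\big\}.$$

In particular, both estimators have error at most $4\lambda/\rho$ on unrelated clean tasks.

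To compare with earlier results, we sometimes add the condition
$$F_j(\theta)-F_j(\theta_j^*)\le\tfrac L2\|\theta-\theta_j^*\|^2\quad\text{on }B(\theta_j^*,M)\text{ for all }j,\tag{4}$$
which follows from an upper Hessian bound. Under (4) we may take $h=L\delta^2/2$ if $\delta\le M$, and otherwise $\lambda/\rho<\delta$. In either case
$$\Delta\le\min\{\lambda/\rho,\ \delta\sqrt{L/\rho}\}.\tag{5}$$

**Theorem 2 (Adaptivity).** Let $\varepsilon\le1/2$. With probability at least $1-e^{-t}$, every solution of (1) satisfies
$$\max_{j\in S}\|\hat\theta_j-\theta_j^*\|\le C\Big(\frac\sigma\rho\sqrt{\frac{d+t}{mn}}+\Delta+\frac{\varepsilon\lambda}\rho\Big).$$
If also (4) holds, $\varepsilon=0$ and $r_0+\Delta\le c\lambda/L$, then on this event $\hat\theta_1=\dots=\hat\theta_m\in\operatorname{argmin}\sum_jf_j$.

Taking $t=d\log n$ in Theorems 1 and 2 and using (5) recovers every conclusion of the main theorem of Lam et al., with $\log n$ in place of $\log(mn)$. Taking $t=d$ removes $\log n$ altogether, at confidence $1-e^{-d}$.

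**Theorem 3 (Optimal robustness).** Let $\varepsilon\le c_0$ and $\lambda\le\sigma$. With probability at least $1-e^{-t}$, the estimator (2) satisfies
$$\max_{j\in S}\|\check\theta_j-\theta_j^*\|\le C\Big(\frac\sigma\rho\sqrt{\frac{d+t}{mn}}+\Delta+\frac{\varepsilon\sigma}{\rho\sqrt n}\Big).$$

Lam et al. also require small $\varepsilon$ and $\lambda\lesssim\sigma$, so Theorem 3 applies in their setting. It divides their contamination term by a factor of order $\sqrt{d\log n+\log m}$. The estimator does not use $\varepsilon$, $\delta$, $h$ or $L$.

For the lower bound, let $\lambda_*=\sigma\sqrt{(d+\log m)/n}$, and let $\Delta_*$ be the value of $\Delta$ at $\lambda=\lambda_*$.

**Theorem 4 (Minimax lower bound).** Fix $d\ge2$, $m,n\ge1$, $\sigma,\rho>0$, $\varepsilon\in[0,1/2]$ and $\delta,h\in[0,\infty]$. There is a $\rho$-strongly convex loss with the following property. For every estimator $(\bar\theta_j)$, some instance satisfying Assumptions 1–3, with $M=\infty$ and nonrandom $S$, has
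$$\max_{j\in S}\|\bar\theta_j-\theta_j^*\|\ge c\Big(\frac\sigma\rho\sqrt{\frac d{mn}}+\min\Big\{\frac{\lambda_*}\rho,\delta,\sqrt{\frac h\rho}\Big\}+\frac{\varepsilon\sigma}{\rho\sqrt n}+\frac{d}{d+\log m}\Delta_*\Big)$$
with probability at least $1/4$. Without the last term, the bound holds for the quadratic loss and every $d\ge1$.

The first three terms are of a known type (Duan and Wang, 2023; Tian et al., 2026). The last term is the new one.

Take $t=d$, the smallest $\lambda$ in (3), and $n\ge C(d+\log m)$. For $d\ge2$ and $\log m\lesssim d$, Theorems 3 and 4 match up to constants, simultaneously for all $\varepsilon\le c_0$, $\delta$ and $h$. For larger $m$ they differ by at most a factor of order $1+(\log m)/d$, in the heterogeneity term only. On the subclass satisfying (4) with $L\asymp\rho$, they match for all $m$ and $d$.

The effect of smoothness can be polynomial. Let $\sigma=\rho=1$, $\varepsilon=0$, $\log m\lesssim d$ and $\delta=\sqrt{d/(mn)}$. With smooth risks, fusion improves on single-task learning by a factor $m^{1/2}$. Without smoothness, the best worst-case factor is $m^{1/4}$.

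## 5 DISCUSSIONS

Smoothness has no effect on the pooled error or on the cost of contamination, but it changes the cost of heterogeneity. Two questions remain open here. First, (2) searches up to $(Cm\log(em))^d$ candidates at the smallest $\lambda$, and we do not know whether its rate is attainable in polynomial time. The convex program (1) attains that rate whenever $\varepsilon\lambda/\rho\lesssim r_0+\Delta$. Second, we have not determined the exact power of $\log m$ in the non-smooth rate when $\log m\gg d$, and the new lower bound does not cover $d=1$.

## A PROOF OF THE UPPER BOUNDS

Dividing $\ell,\sigma,\lambda,h,L$ by $\rho$ leaves both estimators unchanged. We therefore take $\rho=1$ in all appendices and write $s=\sigma/\sqrt n$. Note that $r_0\le\lambda$.

In this appendix, quantities indexed by $j$ are computed from the clean data. They agree with the observed ones for $j\in S$. Let $m_0=|S_0|\ge m/2$, and let $\operatorname{avg}$ denote the average over $j\in S_0$. We use the following observation twice.

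**(R)** A sum over all observed tasks is obtained from the clean sum over $S_0$ by adding or removing at most $2\varepsilon m\le4\varepsilon m_0$ terms.

Put $Z_j=f_j-F_j$. This process is continuous, and Lemma 4(a) gives $\|Z_j(\theta)-Z_j(\theta')\|_{\psi_2}\le Cs\|\theta-\theta'\|$.

### A.1 Proof of Theorem 1

Let $\Lambda=\lambda/s\ge C_1\sqrt{d+\log m+t}$. By Lemma 4(b), for any fixed ball of radius $\eta$,
$$\mathbb P\big(\text{the oscillation of }Z_j\text{ on the ball exceeds }\lambda\eta/8\big)\le2e^{-c\Lambda^2}.\tag{6}$$
Apply this to $B(\theta_j^*,\eta)$ for all $j$ and all radii $\eta=4\lambda2^{-k}\ge r_0$ with $k\ge0$. There are at most $m(1+\log_2(4\Lambda\sqrt m))$ such balls. For large $C_1$, with probability at least $1-e^{-t}/8$,
$$|Z_j(\theta)-Z_j(\theta_j^*)|\le\tfrac\lambda2\|\theta-\theta_j^*\|\quad\text{for all }j\text{ and }r_0\le\|\theta-\theta_j^*\|\le4\lambda.$$
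Call this event $\mathcal E$.

Let $\Phi=f_j+\lambda\|\cdot-\beta\|$ and $v=\|\theta-\theta_j^*\|\in[r_0,4\lambda]$. Since $4\lambda\le M$, on $\mathcal E$ we have
$$\Phi(\theta)-\Phi(\theta_j^*)\ge\frac{v^2}2-\frac{\lambda v}2+\lambda\max\{-v,\ v-2\|\beta-\theta_j^*\|\}.$$
The right side is positive at $v=4\lambda$, so convexity confines all minimizers to $B(\theta_j^*,4\lambda)$. It is also positive when $v>4\|\beta-\theta_j^*\|$, which gives the other bound. ∎

### A.2 Proof of Theorem 2

Let $r=K(r_0+\Delta+\varepsilon\lambda)$, where $K\ge8$ is a large universal constant. If $r>\lambda$, Theorem 1 gives the error bound. Suppose that $r\le\lambda$.

Apply Lemmas 1 and 2 with $a=\theta^*$. Also apply Lemma 4(b) to $\operatorname{avg}Z_j$, whose increment constant is $Cs/\sqrt m$. On $\mathcal E$, outside a further event of probability $e^{-t}/4$, all $b$ with $\|b-\theta^*\|=r$ satisfy
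$$\operatorname{avg}[\tilde f_j(b)-\tilde f_j(\theta^*)]\ge r^2/128-Crr_0-2(\Delta^2+r_0^2).$$
By (R) and the Lipschitz property, passing to the observed objective divided by $m_0$ costs at most $4\varepsilon\lambda r$. The difference remains positive for large $K$. By convexity,
$$\|\hat\beta-\theta^*\|\le r.\tag{7}$$
Lemma 2 gives $\|\theta^*-\theta_j^*\|\le r/4$. Theorem 1 then gives $\|\hat\theta_j-\theta_j^*\|\le5r$ for $j\in S$.

For the last claim, note that $L\ge1$ and put $\eta=\lambda/(8L)$. If $c$ is small, then $r\le\lambda$ and $\|\hat\beta-\theta_j^*\|\le5r/4\le\eta$. By (4) and (6), outside an event of probability $e^{-t}/8$, each $f_j$ has oscillation at most $2L\eta^2+\lambda\eta/4=\lambda\eta/2$ on $B(\theta_j^*,2\eta)$. Every subgradient of $f_j$ at $\hat\beta$ therefore has norm at most $\lambda/2$, which forces $\hat\theta_j=\hat\beta$. Finally, for every $\theta$,
$$\sum_jf_j(\hat\beta)=\sum_j\tilde f_j(\hat\beta)\le\sum_j\tilde f_j(\theta)\le\sum_jf_j(\theta).\qquad∎$$

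### A.3 Proof of Theorem 3

Take $c_0=\min\{1/(2K),2^{-15}\}$. If $K(r_0+\Delta)>\lambda/2$, Theorem 1 suffices. Otherwise (7) gives $\|\hat\beta-\theta^*\|\le\lambda$ on the event used above.

Let $a$ be a lattice point nearest to $\theta^*$. It is nonrandom and satisfies $\|a-\theta^*\|\le r_0^2/\lambda$. Thus $a\in\mathcal N\subseteq B(a,4\lambda)$.

Put $r_*=K'(r_0+\Delta+\varepsilon s)$, where $K'\ge8$ is a large universal constant. Fix $k\ge1$ with $r=2^kr_*\le8\lambda$, and let $\mathcal A=\{b:r/2\le\|b-a\|\le r\}$. We show that $T(a,b)>0$ throughout $\mathcal A$.

**Step 1: reduction to centered samples.** For $b\in\mathcal A$, write $v=\|b-a\|$ and $\nu=\nu(v)$. With $\nu_r=\nu(r)$ we have $\nu_r/4\le\nu\le\nu_r$. Let $u_{ji}^\circ=u_{ji}-\mathbb Eu_{ji}$, and set
$$W_j=\frac{n-1}n\sum_iu_{ji}^\circ=\frac{Z_j(b)-Z_j(a)}\nu,\qquad y_j=\Pi u_j=\Pi u_j^\circ,\qquad\kappa=\frac{r^2}{128\nu_r}\le\frac1{128}.$$
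Define $G_j(b)=\Psi(W_j+\kappa,y_j)$. On $\mathcal E$, Lemmas 2 and 3(b) give
$$\Psi\Big(\frac{\tilde f_j(b)-\tilde f_j(a)}\nu,y_j\Big)\ge G_j(b)-\frac{8H_j(b)}{\nu_r},\tag{8}$$
where $H_j$ is the remainder in Lemma 2. The variable $G_j$ involves only centered increments, so its analysis needs no regularity of $F_j$.

**Step 2: the mean.** Let $\zeta_i$ be the centered version of $\ell(b,\xi_{ji})-\ell(a,\xi_{ji})$, and put $X=\frac1n\sum_i\zeta_i^2/(\sigma v)^2$. Since $\nu\ge8sv$ and $n\ge2$, we have $\|u_j^\circ\|^2\le X/16$. Assumption 1 gives $\mathbb P(X>1)\le(2/e)^n$ and $\mathbb EX^2\le2$.

When $X\le1$, the map $\Pi$ only centers $u_j^\circ$. By Lemma 3(a), Lemma 3(c) and the Cauchy–Schwarz inequality,
$$|\mathbb E\Psi(W_j,y_j)|\le\mathbb E\big[(3+X)\mathbf 1_{\{X>1\}}\big]\le5(2/e)^{n/2}\le c_0/m.$$
The last step holds for large $C_1$, because (3) and $\lambda\le\sigma$ imply $n\ge C_1^2(1+\log m)$.

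Next, $\mathbb EW_j^2\le s^2v^2/\nu^2\le1/64$, so $\mathbb P(|W_j|\le1/2)\ge15/16$. Lemma 3(b) now yields
$$\mathbb EG_j(b)\ge\frac\kappa2\cdot\frac{15}{16}\,w(1)^3-\frac{c_0}m\ge\frac\kappa8-\frac{c_0}m.\tag{9}$$

**Step 3: uniform fluctuations.** On $[r/2,r]$ we have $|(1/\nu)'(v)|\le2/(v\nu(v))\le16/(r\nu_r)$. Hence, for $b,b'\in\mathcal A$,
$$\|u_{ji}^\circ(b)\|_{\psi_2}\le\frac{C\sigma r}{n\nu_r},\qquad\|u_{ji}^\circ(b)-u_{ji}^\circ(b')\|_{\psi_2}\le\frac{C\sigma\|b-b'\|}{n\nu_r}.$$
Lemma 4(a) controls the sums of these coordinates. Jensen's inequality controls their Euclidean norms, through $\big\|\|u\|\big\|_{\psi_2}\le\sqrt n\max_i\|u_i\|_{\psi_2}$. Since $\Pi$ is nonexpansive, Lemma 3(b) gives
$$\|G_j(b)-\Psi(\kappa,0)\|_{\psi_2}\le\frac{Csr}{\nu_r},\qquad\|G_j(b)-G_j(b')\|_{\psi_2}\le\frac{Cs\|b-b'\|}{\nu_r}.$$
The processes $G_j$ are independent. By Lemmas 4 and 1, with probability at least $1-e^{-t-k}/4$, all $b\in\mathcal A$ satisfy
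$$|\operatorname{avg}(G_j-\mathbb EG_j)(b)|\le\frac{Crr_0\sqrt k}{\nu_r},\qquad\operatorname{avg}H_j(b)\le2(\Delta^2+r_0^2)+Crr_0\sqrt k.\tag{10}$$

**Step 4: conclusion.** Every score has absolute value at most 2, whatever the data. Combining (R) with (8)–(10) gives
$$\frac{\nu_rT(a,b)}{m_0}\ge\frac{r^2}{1024}-Crr_0\sqrt k-16(\Delta^2+r_0^2)-\Big(8\varepsilon+\frac{c_0}m\Big)r(8s+r).$$
Here $8\varepsilon+c_0/m\le1/2048$, $s/m\le r_0$ and $r=2^kK'(r_0+\Delta+\varepsilon s)$. The right side is therefore positive for every $k$ once $K'$ is large. The failure probabilities, summed over $k$ and the earlier events, total less than $e^{-t}$.

The shells cover all $b\in\mathcal N$ with $\|b-a\|\ge r_*$. Hence $D(\check\beta)\le D(a)\le r_*$. If $\check\beta\ne a$, one of $T(a,\check\beta)$ and $T(\check\beta,a)$ is nonpositive, so $\|\check\beta-a\|\le r_*$. By the first claim of Lemma 2, $\|\check\beta-\theta_j^*\|\le r_*+r_0+\sqrt2\Delta$ for $j\in S$. Theorem 1 finishes the proof. ∎

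### A.4 Supporting Lemmas

For a given radius $r>0$, define
$$R_j(b)=\sup_{\|\theta-b\|\le8r}\Big\{|Z_j(\theta)-Z_j(b)|-\frac\lambda2\|\theta-b\|\Big\}\ \ge0.$$
The first lemma replaces uniform convergence of subgradients. An individual $Z_j$ need not be $\lambda/2$-Lipschitz, but the average violation is small.

**Lemma 1.** Fix $a\in\mathbb R^d$, $r>0$ and $z\ge0$. With probability at least $1-e^{-z}$,
$$\sup_{b\in B(a,r)}\operatorname{avg}R_j(b)\le Csr\sqrt{(d+z)/m}.$$

*Proof.* For $k\ge0$, let $\eta_k=8r2^{-k}$, and let $N_k$ be an $\eta_k$-net of $B(a,r)$ with $|N_k|\le2^{d(k+1)}$. For $q\in N_k$, let $O_{jkq}$ be the oscillation of $Z_j$ on $B(q,2\eta_k)$, and put $V_{jkq}=(O_{jkq}-\lambda\eta_k/4)^+$. Let $q_k(b)\in N_k$ be nearest to $b$. Splitting the supremum into the ranges $\eta_k/2<\|\theta-b\|\le\eta_k$ gives
$$R_j(b)\le\sum_{k\ge0}V_{j,k,q_k(b)}.$$

By Lemma 4(b), $\mathbb P(O_{jkq}>C_2s\eta_k(\sqrt d+x))\le2e^{-x^2}$ for $x\ge0$. For large $C_1$ we have $\lambda/4\ge C_2s(\sqrt d+\sqrt{\log m})$, so
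$$\mathbb P(V_{jkq}>C_2s\eta_kx)\le(2/m)e^{-x^2}.$$
Thus $\mathbb EV_{jkq}\le Cs\eta_k/m$ and $\|V_{jkq}\|_{\psi_2}\le Cs\eta_k$. By independence across tasks,
$$\operatorname{avg}V_{jkq}\le Cs\eta_k\sqrt{(d(k+1)+z)/m}$$
except with probability $e^{-z}4^{-d(k+1)}$. Take a union bound over $(k,q)$ and sum these bounds over $k$. ∎

**Lemma 2.** Suppose $\Delta<\lambda$ and $\|a-\theta^*\|\le r_0^2/\lambda$. Then $\|a-\theta_j^*\|\le r_0+\sqrt2\Delta$ for $j\in S_0$. If $8(r_0+\Delta)\le r\le8\lambda$, then on $\mathcal E$, for all $j\in S_0$ and $r/2\le\|b-a\|\le r$,
$$\tilde f_j(b)-\tilde f_j(a)\ge\frac{r^2}{128}+Z_j(b)-Z_j(a)-H_j(b),$$
where $H_j(b)=2(\Delta^2+r_0^2)+R_j(a)+R_j(b)$.

*Proof.* If $\Delta^2=\lambda\delta$, then $\delta\le\Delta$, and we set $p_j=\theta_j^*$. Otherwise $\Delta^2=h<M^2/2$, and we set $p_j=\theta^*$. In the second case, convexity and Assumption 2 force $\theta^*\in B(\theta_j^*,M)$ and then $\|\theta^*-\theta_j^*\|\le\sqrt{2h}$. This proves the first claim. In particular $\|a-\theta_j^*\|\le r/4$.

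In both cases $\|p_j-a\|\le r$ and $F_j(p_j)-F_j(\theta_j^*)+\lambda\|p_j-a\|\le\Delta^2+r_0^2$. Using $p_j$ in the definition of $\tilde f_j(a)$ gives
$$\tilde f_j(a)\le F_j(\theta_j^*)+Z_j(a)+R_j(a)+2(\Delta^2+r_0^2).$$

Now let $\theta=\theta_j(b)$, and note that $r/4\le\|b-\theta_j^*\|\le5r/4$. Section A.1 gives $\|\theta-\theta_j^*\|\le\min\{M,5r\}$, so $\|\theta-b\|\le8r$. Therefore
$$\tilde f_j(b)\ge F_j(\theta_j^*)+\tfrac12\|\theta-\theta_j^*\|^2+\tfrac\lambda2\|\theta-b\|+Z_j(b)-R_j(b).$$
One of the two distances is at least $r/8$. The two distance terms thus total at least $\min\{r^2/128,\lambda r/16\}=r^2/128$. Subtracting the bound on $\tilde f_j(a)$ completes the proof. ∎

## B PROOF OF THE LOWER BOUND

It suffices to establish each of the four terms separately and to use the construction for the largest.

All clean samples are drawn from $N(\mu_j,\sigma^2I/4)$. Each loss is $\frac12\|\theta-\xi\|^2$ plus a nonrandom convex Lipschitz function of $\theta$. Assumptions 1 and 2 then hold with $M=\infty$. The sample mean of a task is sufficient and has law $N(\mu_j,s^2I/4)$. The Kullback–Leibler divergence between datasets with means $\mu$ and $\mu'$ is $2\|\mu-\mu'\|^2/s^2$.

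### B.1 The Quadratic Loss

Here $\theta_j^*=\mu_j$. Take a maximal $1/5$-separated subset of the unit ball that contains $0$, and delete $0$. The resulting set $V$ has at least $5^d-1\ge4^d$ points. By Fano's inequality, if $N\ge4$ laws each have divergence at most $\frac14\log N$ from one reference law, every test errs with probability at least $1/4$ under one of them. We use the reference with all means zero.

*First term.* Give all tasks the mean $rv$, where $v\in V$ and $r=\frac s3\sqrt{d/m}$. The divergences are at most $2d/9$, and the hypotheses are $r/5$-separated.

*Second term.* Let $r=\min\{\lambda_*/3,\delta,\sqrt h\}$. Give one task the mean $rv$ and all others the mean $0$. Assumption 3 holds with $\theta^*=0$. There are $m|V|$ hypotheses, with divergences at most $\frac29(d+\log m)$. They are $r/5$-separated in the maximum over tasks.

*Third term.* We follow Chen, Gao and Ren (2018). Suppose $\varepsilon>0$, and let $\alpha=\varepsilon/10$ and $r=\alpha s$. Let $P^0,P^1$ be the laws of a dataset with means $0$ and $re_1$. Pinsker's inequality gives $\mathrm{TV}(P^0,P^1)\le\alpha$, so the measure $(1-\alpha)\max(P^0,P^1)$ has mass at most one. Hence there are laws $Q^0,Q^1$ with
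$$(1-\alpha)P^0+\alpha Q^0=(1-\alpha)P^1+\alpha Q^1.$$
Under hypothesis $i$, draw every dataset from $P^i$, and independently replace each by a draw from $Q^i$ with probability $\alpha$. The observed laws coincide. Under one hypothesis, the error on task 1 is therefore at least $r/2$ with probability at least $1/2$.

By Markov's inequality, the probability that task 1 is replaced or that more than $\varepsilon m$ tasks are replaced is at most $0.15$. Conditioning on the replaced set gives an admissible nonrandom $S\ni1$ with error probability at least $1/4$.

### B.2 The Non-smooth Loss

This construction uses no contamination. Assume $\Delta_*>0$, and set
$$p=d-1,\quad k=d+\lceil\log_2m\rceil,\quad A=\frac{s\sqrt k}8,\quad\gamma=\frac p{3(2k+p)},\quad\eta=\frac{\Delta_*^2}{\lambda_*},\quad r=\gamma\sqrt{\frac{A\eta}6}.$$
Then $\lambda_*/8\le A\le\lambda_*/6$, so $r\asymp\frac d{d+\log m}\Delta_*$ and $6A\eta\le h$. Also $\eta\le\min\{\lambda_*,\delta,\sqrt h\}$. If $r<\eta$, the second term already gives the claim. Suppose that $\eta\le r$.

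**Step 1: two priors.** Let $U$ be a maximal $\gamma$-separated subset of the unit ball of $\mathbb R^p$. By a volume comparison,
$$|U|\ge\gamma^{-p}>\Big(\frac{e(2k+p)}p\Big)^p\ge\binom{2k+p}p.$$
The last number is the dimension of the space of polynomials on $\mathbb R^p$ of degree at most $2k$. Some nonzero signed measure on $U$ therefore annihilates all these polynomials. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\pi_0,\pi_1$ with disjoint supports $U_0,U_1$ and equal moments through degree $2k$.

Define
$$\mu(u)=A\Big(-\frac\eta{2r}\|u\|^2,\ u\Big)\in\mathbb R^d.$$
Then $\|\mu(u)\|\le\sqrt5A/2$, and the moments of $\mu(u)$ under the two priors agree through degree $k$.

**Step 2: a loss that separates the priors.** Let $\mathcal C=\{\alpha(r,x):0\le\alpha\le1,\ x\in\mathbb R^p,\ \|x\|\le\eta\}$, a truncated convex cone. Define
$$\ell(\theta,\xi)=\tfrac12\|\theta-\xi\|^2+\max_{u'\in U_0}\langle\mu(u'),\theta\rangle+3A\operatorname{dist}(\theta,\mathcal C).$$
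Up to an additive constant, a task with mean $\mu(u)$ has risk
$$F_u(\theta)=\tfrac12\|\theta\|^2+\psi_u(\theta)+3A\operatorname{dist}(\theta,\mathcal C),\qquad\psi_u(\theta)=\max_{u'\in U_0}\langle\mu(u')-\mu(u),\theta\rangle.$$
The function $\psi_u$ is positively homogeneous and $\sqrt5A$-Lipschitz. Projection onto $\mathcal C$ does not increase the norm, so it strictly decreases $F_u$ at points outside $\mathcal C$. The minimizer therefore lies in $\mathcal C$.

If $u\in U_0$, then $\psi_u\ge0$ and the minimizer is $0$.

If $u\in U_1$, consider $z=(r,\eta u)\in\mathcal C$. For every $u'\in U_0$,
$$\langle\mu(u')-\mu(u),z\rangle=-\tfrac12A\eta\|u-u'\|^2\le-\tfrac12A\eta\gamma^2=-3r^2.$$
Since $\|z\|^2\le2r^2$, we get $\min F_u\le-2r^2$. Write the minimizer as $\alpha q$ with $q=(r,x)$ and $\|x\|\le\eta$. Clearly $\alpha>0$. If $\alpha<1$, stationarity in $\alpha$ gives $F_u(\alpha q)=-\alpha^2\|q\|^2/2\ge-r^2$, a contradiction.

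So for $u\in U_1$ the minimizer is $(r,x)$. It is within $\eta\le\delta$ of $(r,0)$, and the excess risk at $(r,0)$ is at most $\sqrt5A\eta\le h$.

Under hypothesis $i$, draw $u_1,\dots,u_m$ independently from $\pi_i$ and give task $j$ the mean $\mu(u_j)$. Every realization satisfies Assumption 3. The first coordinate of every solution is $0$ under hypothesis 0 and $r$ under hypothesis 1.

**Step 3: indistinguishability.** Multiply a sample mean by $2/s$. Let $g_0,g_1$ be its densities under the two hypotheses, and let $\varphi$ be the standard normal density. Let $\tau$ be the difference between the two laws of $2\mu(u)/s$. It is supported where $\|x\|^2\le5k/64$, and it annihilates polynomials of degree at most $k$. By the Cauchy–Schwarz inequality and the bound $i!\ge(i/e)^i$,
$$\|g_0-g_1\|_1^2\le\int\frac{(g_0-g_1)^2}\varphi=\iint e^{\langle x,x'\rangle}\,d\tau(x)\,d\tau(x')\le4\sum_{i>k}\frac{(5k/64)^i}{i!}\le4\sum_{i>k}4^{-i}.$$
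The total variation distance for one task is thus at most $2^{-k}\le1/(4m)$. For all $m$ tasks it is at most $1/4$.

Under one hypothesis, the estimate of the first coordinate of $\theta_1^*$ therefore errs by at least $r/2$ with probability at least $3/8$. The same holds for some fixed realization of $u_1,\dots,u_m$. This proves Theorem 4. ∎

## C TECHNICAL LEMMAS

**Lemma 3.** The score $\Psi$ has the following properties.

(a) If $\sum_iy_i=0$, then $|\Psi(x,y)|\le1+\|y\|^2/2$.

(b) On $\mathbb R\times Y$, we have $\partial_x\Psi(x,y)\ge w(x)^3/2$ and $|\Psi(x,y)-\Psi(x',y')|\le2(|x-x'|+\|y-y'\|)$.

(c) If $u_1,\dots,u_n$ are independent with mean zero and have average $\bar u$, then $\mathbb E\Psi((n-1)\bar u,\ u-\bar u\mathbf 1)=0$.

*Proof.* Let $\phi(x)=xw(x)$. Direct calculation gives $|\phi|\le1$, $\phi'=w^3$, $|w'|\le w/2\le1/2$ and $|w''|\le2w^3$. When $\sum_iy_i=0$,
$$\Psi(x,y)=\frac1n\sum_i\phi(x-y_i)+\sum_iy_i[w(x-y_i)-w(x)].\tag{11}$$
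This proves (a).

For (b), the bound $|w'|\le w/2$ shows that $w(z)^3/w(x)^3\in[e^{-3/8},e^{3/8}]$ whenever $|z-x|\le1/4$. Differentiating (11) and using $\|y\|^2\le1/16$ gives
$$\tfrac12w(x)^3\le\big(e^{-3/8}-\tfrac18e^{3/8}\big)w(x)^3\le\partial_x\Psi\le\tfrac98.$$
The derivative of the right side of (11) in $y_i$ has absolute value at most $1/n+|y_i|$. Its gradient in $y$ thus has norm at most 2 on the convex set $Y$.

In (c), the score equals $\frac{n-1}n\sum_iu_i\,w\big(\sum_{k\ne i}u_k\big)$. Each term has mean zero by independence. ∎

**Lemma 4** (Vershynin, 2018, Sections 2.5–2.6 and Theorem 8.1.6).

(a) For independent $X_i$, $\|\sum_i(X_i-\mathbb EX_i)\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$. Moreover, $\|X\|_{\psi_2}\le K$ is equivalent, up to a universal factor in $K$, to $\mathbb P(|X|>Kx)\le2e^{-x^2}$ for all $x\ge0$.

(b) Let $X$ be a continuous process on a subset of a ball of radius $r$ in $\mathbb R^d$, with $\|X(a)-X(b)\|_{\psi_2}\le K\|a-b\|$. For $z\ge0$, its oscillation is at most $CKr\sqrt{d+z}$ with probability at least $1-2e^{-z}$.
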